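\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Euclidean random matrix theory: a Rayleigh lower bound on sound damping in Gibbsian and hyperuniform structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Without perturbation theory or mixing assumptions, we prove a Rayleigh lower bound on sound damping in the scalar Euclidean random matrix model in dimension $d\ge2$. For most wave vectors with $|k|\le\kappa\ll1$, no frequency interval much shorter than $\kappa^{d+1}$ carries an appreciable part of the dynamic structure factor. We assume positive force constants of exponential type and moment bounds on clusters and holes. The bound holds whenever some displacement of the sites with finite Fisher information per volume raises the sound velocity in all directions. We verify this at every temperature for Gibbs states of smooth finite-range pair potentials and for the two-dimensional one-component plasma, which is hyperuniform. For exponential force constants with range outside a discrete set, we also verify it for certain weakly displaced lattices whose static structure factor vanishes identically near the origin. Hyperuniformity and stealthiness therefore do not by themselves remove Rayleigh scattering. No upper bound on the damping is claimed.
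\end{abstract}
\maketitle

\section{Introduction}

Rayleigh's law \cite{rayleigh} assigns a damping rate of order $k^{d+1}$ to a sound wave of small wave number $k$ in a $d$-dimensional disordered solid. Its usual test case without a lattice is the Euclidean random matrix model \cite{mpz}, in which scalar displacements on a random set $\PP\subset\R^d$ evolve in time $\tau$ according to
\be\label{motion}
\partial_\tau^2u(x)=-Hu(x),\qquad Hu(x)=\sum_{y\in\PP}t(x-y)\,[u(x)-u(y)] .
\ee
Ganter and Schirmacher \cite{gs} start from the common belief that the law holds for quenched disorder in general. They confirm it for independent sites, to second order in the inverse density. Grigera et al.\ \cite{gmpuv} carried the necessary cancellation to all orders of the formal series, and Vogel and Fuchs \cite{vf} built it into a self-consistent theory.

The sites of a solid are not independent, however, and for correlated sites there is a specific reason to doubt the belief. In the Born approximation the damping is proportional to the static structure factor at momentum transfers below $2k$. A structure is called \emph{hyperuniform} if this factor tends to zero at the origin \cite{ts}, and \emph{stealthy} if it vanishes on a ball around the origin. This has led to predictions of reduced attenuation and of perfect transparency \cite{lpc,kt1}, confirmed through third order for some two-phase media \cite{kt2}. Higher orders are expected to leave some scattering \cite{vynck}, and a fourth-order term has been computed in one dimension \cite{yvt}. But a series cannot settle what happens at fixed disorder.

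The closest rigorous results are of two kinds. The first kind treats weak disorder: the kinetic limit of a harmonic lattice \cite{ls}, the breakdown of Bloch waves \cite{ds}, and quantum diffusion \cite{bdh}. The second kind, long-time homogenization \cite{bg}, allows fixed disorder under strong mixing. It shows that waves stay coherent for a long time, which bounds the damping from above.

In the following we bound it from below. For positive force constants of exponential type, and under moment bounds on clusters and holes, we show that the line width is at least of order $k^{d+1}$ for most small wave vectors. Theorem~\ref{main} gives a criterion for this. Theorem~\ref{gibbs} applies it to Gibbs states of smooth finite-range potentials, whatever their phase, and to the planar one-component plasma at every temperature. Theorem~\ref{stealth} applies it to a family of weakly displaced stealthy lattices, for exponential force constants with range outside a discrete set.

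The physical idea is Einstein's \cite{einstein}: waves are scattered by those fluctuations of the local wave speed that equilibrium cannot suppress. We turn it into a proof with the classical Bogoliubov inequality \cite{mermin}, which is a Cram\'er--Rao bound. Suppose that many plane waves had lines narrower than $\eta$ in squared frequency. Then many of them would be degenerate within $\eta$, and displacing the sites would change the resolvent between them at a rate $k^2/\eta^2$. The resolvent itself is at most $1/\eta$. Counting states shows that these two facts are compatible only if $\eta\gtrsim k^{d+2}$.

\section{Formalism}

Let $d\ge2$. We write $B_R$ for the ball of radius $R$ about the origin, $N(B)$ for the number of sites in $B$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The following is assumed throughout.
\begin{description}
\item[(A1)] The function $t$ is even, positive, continuous, and $C^1$ away from $0$. It satisfies $|\nabla t|\le C_0t$ and $t(x)\le Ce^{-c|x|}$.
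\item[(A2)] $\PP$ is a stationary simple point process. The variables $N(B_1)$ and $e^{\operatorname{dist}(0,\PP)}$ have finite moments of all orders.
\end{description}
The standard example for (A1) is $t(x)=e^{-|x|/a}$; Gaussian kernels are not covered. We choose the unit of length so that the density is one. The probability space may carry further variables, and until Sec.~\ref{sec:eq} translations act on it ergodically.

A field is \emph{covariant} if it is translated along with the configuration. It is \emph{tame} if, in addition, its supremum over $B_1$ has finite moments of all orders. Let $\E_0$ be the Palm expectation and put $\phi_\kappa(x)=\phi(\kappa x)$. For an integrable covariant field $a$ and all $\phi\in C_c(\R^d)$, Campbell's formula and the ergodic theorem read
\be\label{erg}
\E\sum_x\phi(x)a(x)=\E_0a(0)\int\phi,\qquad
\kappa^d\sum_x\phi_\kappa(x)a(x)\xrightarrow[\kappa\to0]{\rm a.s.}\E_0a(0)\int\phi .
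\ee

For functions on $\PP$ we define
\be
e_x(u)=\sum_yt(x-y)|u(y)-u(x)|^2,\quad
f_x(u,v)=\sum_{y\ne x}\nabla t(x-y)\,\overline{[u(y)-u(x)]}\,[v(y)-v(x)] .
\ee
Then $H$ is the self-adjoint operator of the form $\mathcal E(u)=\frac12\sum_xe_x(u)$ on $\{u\in\ell^2(\PP):\mathcal E(u)<\infty\}$. The vector $f_x(u,v)$ is the derivative of $\mathcal E(u,v)$ with respect to the position of the site $x$, and $|f_x(u,v)|^2\le C_0^2e_x(u)e_x(v)$. We use the same symbols when the differences $u(y)-u(x)$ are replaced by a field on the bonds.

The measure $dk$ includes the factor $(2\pi)^{-d}$, and $|K|=\int_Kdk$. Restriction to $\PP$ is an isometry of $L^2(\R^d)$ in mean square, and it commutes with translations. By the spectral theorem there are therefore probability measures $S_k$ on $[0,\infty)$ such that
\be\label{S}
\E\langle g,b(H)g\rangle=\int|\hat g(k)|^2\int b(\lambda)\,S_k(d\lambda)\,dk
\ee
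for bounded $b$. This is the dynamic structure factor in the variable $\lambda=\omega^2$. The averaged propagator of Ref.~\cite{gs} is $G(k,z)=\int(z+\lambda)^{-1}S_k(d\lambda)$. Since $\E\,\mathcal E(g)\le C\|\nabla g\|_2^2$, we have
\be\label{moment}
\int\lambda\,S_k(d\lambda)\le C|k|^2 .
\ee

Let $\mu_k$ be the distribution of the frequency $\omega=\sqrt\lambda$ under $S_k$. We say that the \emph{Rayleigh bound} holds if for every $\epsilon>0$ there is $c>0$ such that, for all small $\kappa$,
\be\label{RB}
\Big|\Big\{k\in B_\kappa:\ \sup_\omega\mu_k\big([\omega,\omega+c\kappa^{d+1}]\big)\ge\epsilon\Big\}\Big|\le\epsilon\,|B_\kappa| .
\ee
No line shape is presupposed. If the lines are Lorentzian, (\ref{RB}) says that most of them have width at least of order $|k|^{d+1}$.

The bound also has a dynamical form. The mean square of the Fourier transform of a probability measure over $[0,\tau_*]$ is at most $C$ times the largest mass of an interval of length $1/\tau_*$. Hence (\ref{RB}) implies
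\be\label{decay}
\frac1{|B_\kappa|}\int_{B_\kappa}\frac1{\tau_*}\int_0^{\tau_*}\Big|\int\cos(\omega\tau)\,\mu_k(d\omega)\Big|^2d\tau\,dk\to0
\quad\text{if }\kappa\to0,\ \kappa^{d+1}\tau_*\to\infty .
\ee
The inner integral is the amplitude of the averaged solution of (\ref{motion}). Thus the coherent wave disappears beyond the Rayleigh time, and no effective equation with a real dispersion law can describe it there.

Next we recall the sound velocity \cite{hom}. Give covariant antisymmetric bond fields $F(x,y)$ the squared norm $\frac12\E_0e_0(F)$. Let $\Phi(x,y)$ be the componentwise projection of $y-x$ orthogonal to all gradients $\varphi(y)-\varphi(x)$ of bounded covariant functions. Then
\be\label{Phi}
\sum_yt(x-y)\Phi(x,y)=0,\qquad
A:=\tfrac12\E_0\sum_yt(y)\,\Phi(0,y)\otimes\Phi(0,y)=\tfrac12\E_0\sum_yt(y)\,\Phi(0,y)\otimes y .
\ee
The matrix $A$ is the squared sound velocity, or the diffusivity of the hopping problem. If each site is displaced along a bounded covariant vector field $X$, the first variation of $A$ is the symmetric matrix $T=T(X)$ given by
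\be\label{T}
p\cdot Tp=\E_0\big[X(0)\cdot f_0(p\cdot\Phi,\,p\cdot\Phi)\big],\qquad p\in\R^d .
\ee

Finally we say which displacements are allowed. Let $F$ be a bounded measurable function of configurations of polynomial growth. We call $F$ \emph{regular} if two conditions hold under displacements $x\to x+\xi_x$. First, $F$ is Lipschitz with respect to $\sup|\xi_x|$. Second, at each configuration of distinct sites it changes by $\sum_x\xi_x\cdot\nabla_xF+o(\sup|\xi_x|)$, with $\sum_x|\nabla_xF|<\infty$.

Let $X_y(x)\in\R^d$, for $y\in\R^d$ and $x\in\PP$, be a measurable covariant family with $|X_y(x)|\le C\langle x-y\rangle^{-2d-2}$. Put
\be
X^\chi(x)=\int\chi(y)X_y(x)\,dy,\qquad X=X^1,\qquad D_\chi F=\sum_xX^\chi(x)\cdot\nabla_xF .
\ee
We call $X$ \emph{admissible} if it arises from a family that satisfies the Bogoliubov inequality
\be\label{Bog}
|\E\,D_\chi F|\le C\,\|\chi\|_2\,(\E|F|^2)^{1/2}
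\ee
for all $\chi\in C_c^\infty(\R^d)$ and all regular $F$. In other words, the displacement has bounded Fisher information per unit volume.

\begin{theorem}\label{main}
Assume (A1), (A2) and ergodicity. If $T(X)$ is positive definite for some admissible $X$, then the Rayleigh bound (\ref{RB}) holds.
\end{theorem}

The next two sections prove this.

\section{First-order vertex: $V(u,u)$}

Fix a smooth radial probability density $\theta$ supported in $B_{1/2}$. We displace the sites in a region of the size of one wavelength, and define
\be
V(u,v)=\kappa^{d-2}\sum_xX^{\theta_\kappa}(x)\cdot f_x(u,v),\qquad
\ell(u)=\kappa^d\sum_x(\partial_1\theta)(\kappa x)\,u(x),
\ee
\be
\|u\|_*^2=\kappa^d\sum_x\langle\kappa x\rangle^{-d-1}\Big(|u(x)|^2+\kappa^{-2}e_x(u)+\kappa^{-4}|Hu(x)|^2\Big).
\ee
Let $\|u\|_0^2$ be the part of $\|u\|_*^2$ that involves $|u(x)|^2$ only. The decay of $X_y$ gives
\be\label{Vbound}
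|X^{\theta_\kappa}(x)-\theta_\kappa(x)X(x)|\le C\kappa\langle\kappa x\rangle^{-d-1},\qquad |V(u,v)|\le C\|u\|_*\|v\|_* .
\ee
The displacement strengthens some bonds and weakens others. Nevertheless, $V$ is essentially positive on all states of low energy.

\begin{proposition}\label{pos}
Let $c_0>0$ be the least eigenvalue of $T$, and let $\delta>0$. For small $\kappa$ there is a random quadratic form $\RR\ge0$ on $\ell^2(\PP)$, with $\E\tr\RR=o(\kappa^d)$, such that for all $u$ in the domain of $H$
\be\label{posineq}
V(u,u)\ge c_0|\ell(u)|^2-\delta\|u\|_*^2-\RR(u).
\ee
\end{proposition}

In the proof, $\MM$ stands for any variable bounded by a polynomial in averages of tame fields over cubes of side $C/\kappa$ about the origin. Its moments are bounded uniformly in $\kappa$, and it stays bounded almost surely as $\kappa\to0$. The supremum of a tame field over such a cube is at most $\kappa^{-1}\MM$.

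\subsection{Interpolation}

Put $p_y(x)=e^{-(C_0+1)|x-y|}/Z(y)$, where $Z(y)$ normalizes the sum over $x\in\PP$ to one. By (A2), both $Z$ and $1/Z$ are tame. Let $\tilde u(y)=\sum_xp_y(x)u(x)$.

The variance of $u$ under $p_y$ equals $\frac12\sum_{x,x'}p_y(x)p_y(x')|u(x)-u(x')|^2$, and it dominates $c|\nabla\tilde u(y)|^2$. Since $t(x)\ge t(0)e^{-C_0|x|}$, we have $p_y(x)p_y(x')\le CZ^{-2}e^{-|x-y|}t(x-x')$. Hence there is a tame field $W$ with
\be\label{interp}
|\nabla\tilde u(y)|^2+\sum_{|x-y|\le1}|u(x)-\tilde u(y)|^2\le W(y)\sum_xe^{-|x-y|}e_x(u).
\ee
For $u=p\cdot x+\varphi$, with $\varphi$ bounded and covariant, stationarity gives $\E\nabla\tilde u(0)=p$. So (\ref{interp}) yields $|p|^2\le C\,\E_0e_0(u)$, and $A$ is positive definite.

Let $Q=(-3,3)^d$ and $U(y)=\tilde u(y/\kappa)$. Fix $1<q<2<r$ with $\alpha:=1-d/q+d/r>0$. Put
\[
m(x)=1+\sum_yt(x-y)|x-y|^2,\qquad |v|_m^2=\kappa^d\sum_{|x|\le2/\kappa}m(x)|v(x)|^2 .
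\]
We apply H\"older's inequality to (\ref{interp}) and to $|\tilde u(y)|^2\le\sum_xp_y(x)|u(x)|^2$. For $\psi\in C_c^\infty$ this gives
\begin{align}
\|U\|_{W^{1,q}(Q)}&\le\MM\|u\|_*,\label{sob}\\
|u-\psi_\kappa|_m^2&\le\MM\Big(\|U-\psi\|_{L^r(Q)}^2+\kappa\|u\|_*^2+\kappa^2\|\nabla\psi\|_\infty^2\Big).\label{sample}
\end{align}
For (\ref{sample}), compare $u(x)$ with $\tilde u(y)$ and average over $|y-x|\le1$.

\subsection{Summation by parts}

For $\phi\in C_c^\infty(B_1)$ write
\[
du(x,y)=\frac{u(y)-u(x)}\kappa,\qquad
(F,F')_\phi=\frac{\kappa^d}2\sum_{x,y}\phi_\kappa(x)\,t(x-y)\,\overline{F(x,y)}\,F'(x,y).
\]
If $F$ is antisymmetric, exchanging $x$ and $y$ gives
\begin{align}
(F,dv)_\phi={}&-\kappa^{d-1}\sum_x\phi_\kappa(x)v(x)\sum_yt(x-y)\overline{F(x,y)}\nonumber\\
&-\frac{\kappa^d}2\sum_{x,y}t(x-y)\,\overline{F(x,y)}\,d\phi_\kappa(x,y)\,v(x).\label{parts}
\end{align}
By the Cauchy--Schwarz inequality, the second line is at most
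\be\label{second}
\Big(\kappa^d\sum_{|x|\le2/\kappa}e_x(F)\Big)^{1/2}\big(C|v|_m+\kappa\MM\|v\|_0\big).
\ee
The last term here accounts for $|x|>2/\kappa$, where only $|y|\le1/\kappa$ contributes and $t(x-y)\le Ce^{-c|x|/2}$. For $F=du$, the inner sum in the first line is $-\overline{Hu}/\kappa$. Therefore
\be\label{cacc}
|(du,dv)_\phi|\le\|u\|_*\big(C|v|_m+\kappa\MM\|v\|_0\big).
\ee

\subsection{The limit $\kappa\to0$}

This step is the oscillating test function argument of stochastic homogenization \cite{hom}. Fix a configuration for which (\ref{erg}) holds for the countably many fields used below. Take a sequence $\kappa\to0$ and functions $u$, depending on $\kappa$, with $\|u\|_*\le1$. By (\ref{sob}), a subsequence of $U$ converges in $L^r(Q)$ to some $U_0$. By (\ref{sample}),
\be\label{close}
\limsup|u-\psi_\kappa|_m\le C'\|U_0-\psi\|_{L^r(Q)},
\ee
where $C'$ depends on the configuration. In particular $\ell(u)\to\int U_0\,\partial_1\theta$.

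Take $F=\Phi$ and $v=u$ in (\ref{parts}). The first line vanishes by (\ref{Phi}). In the second line we replace $u$ by $\psi_\kappa$, with an error controlled by (\ref{second}) and (\ref{close}). We then expand $d\phi_\kappa$ to first order, apply (\ref{erg}), and let $\psi\to U_0$. The result is
\be\label{flux}
(\Phi,du)_\phi\to-\int U_0\,A\nabla\phi .
\ee
By the Cauchy--Schwarz inequality the limit is at most $C\|\phi\|_2$. Hence $U_0\in H^1(B_1)$.

Now let $\psi$ be a mollification of $U_01_Q$, so that it is close to $U_0$ in both $L^r(Q)$ and $H^1(B_{1/2})$. Put
\[
\Theta(x,y)=du(x,y)-\nabla\psi(\kappa x)\cdot\Phi(x,y).
\]
Choose a bounded covariant vector field $\varphi$ such that $y-x+\varphi(y)-\varphi(x)$ is close to $\Phi$. Set $v=u-\psi_\kappa-\kappa\,\varphi\cdot(\nabla\psi)_\kappa$. By Taylor's formula and (\ref{erg}), the limit superior of $(dv-\Theta,dv-\Theta)_\theta$ can be made arbitrarily small by the choice of $\varphi$. So (\ref{cacc}) and (\ref{close}) give
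\[
\limsup|(du,\Theta)_\theta|\le C'\|U_0-\psi\|_{L^r(Q)} .
\]
On the other hand, (\ref{flux}) and (\ref{erg}) give
\[
(du-\Theta,\Theta)_\theta\to\int\theta\,\overline{\nabla\psi}\cdot A\nabla(U_0-\psi).
\]
Subtracting, we see that $\limsup(\Theta,\Theta)_\theta$ tends to zero as $\psi\to U_0$. We may thus replace $du$ by $\nabla\psi\cdot\Phi$ in $V$. Then (\ref{Vbound}), (\ref{erg}) and (\ref{T}) yield
\be
V(u,u)\to\int\theta\,\overline{\nabla U_0}\cdot T\nabla U_0\ \ge\ c_0\Big|\int\theta\,\partial_1U_0\Big|^2=c_0\lim|\ell(u)|^2 .
\ee
Since the sequence was arbitrary,
\be\label{Delta}
\Delta_\kappa:=\sup_{\|u\|_*\le1}\big(c_0|\ell(u)|^2-V(u,u)\big)_+\to0\quad\text{almost surely.}
\ee

\subsection{Atypical configurations}

When $\Delta_\kappa\le\delta$, inequality (\ref{posineq}) holds with $\RR=0$. A narrow spectral window might concentrate its states in the remaining configurations, so we need a bound there too. We construct a form $\RR'\ge0$ with
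\be\label{crude}
c_0|\ell(u)|^2+|V(u,u)|\le\delta\|u\|_*^2+\RR'(u),\qquad\tr\RR'\le\kappa^d\MM .
\ee

We have $|V(u,u)|\le C(du,du)_\theta+C\kappa\|u\|_*^2$ and $|\ell(u)|^2\le\MM|u|_m^2$. By (\ref{cacc}), and (\ref{sample}) with $\psi=0$, the left side of (\ref{crude}) is at most
\[
(\delta/2+\kappa\MM)\|u\|_*^2+\MM\|U\|_{L^r(Q)}^2 .
\]
Divide $Q$ into cubes $Q'$ of side $s$, and let $U_{Q'}$ be the mean of $U$ on $Q'$. The Sobolev--Poincar\'e inequality and (\ref{sob}) give
\[
\|U\|_{L^r(Q)}^2\le s^{2\alpha}\MM\|u\|_*^2+C\sum_{Q'}|U_{Q'}|^2 .
\]
We choose $s$, with $1/s$ of type $\MM$, so that the first term contributes at most $\frac\delta4\|u\|_*^2$. The last sum is a quadratic form in $u$ whose trace is at most
\[
s^{-2d}\kappa^{2d}\sum_x\Big(\int_{Q/\kappa}p_y(x)\,dy\Big)^2\le Cs^{-2d}\kappa^{2d}\int_{Q/\kappa}\frac{dy}{Z(y)}\le\kappa^d\MM .
\]
This proves (\ref{crude}) when $\kappa\MM\le\delta/4$.

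Otherwise we take $\RR'=c_0|\ell(u)|^2+C(du,du)_\theta$, which has trace at most $\kappa^{-2}\MM$. In this case $1\le(4\kappa\MM/\delta)^{d+2}$, so the trace is again of type $\kappa^d\MM$.

Finally set $\RR=1_{\{\Delta_\kappa>\delta\}}\RR'$. By (\ref{Delta}), $\E\tr\RR\le C\kappa^d\,\mathbb P(\Delta_\kappa>\delta)^{1/2}=o(\kappa^d)$. This proves Proposition~\ref{pos}.

\section{Line width: $S_k(d\lambda)$}

Suppose that (\ref{RB}) fails. Then there are $\epsilon>0$, a sequence $\kappa\to0$, numbers $0<\eta_0=o(\kappa^{d+2})$, sets $K\subset B_\kappa$ with $|K|\ge c\kappa^d$, and measurable centres $\lambda_k$ such that
\be\label{peak}
S_k\big(|\lambda-\lambda_k|\le\eta_0\big)\ge\epsilon,\qquad 0\le\lambda_k\le C\kappa^2\qquad(k\in K).
\ee
Here (\ref{moment}) locates the peaks and converts frequency intervals into intervals of $\lambda$. After discarding a thin slab and at most half of the rest, we may assume that $k_1$ has one sign on $K$ and $|k_1|\ge c\kappa$. From now on constants may depend on $\epsilon$, but not on the parameters $\delta$ and $L$.

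\subsection{Wave packets}

Let $u=b(H)(wg)$, where $w$ is a bounded covariant field and $(1+\lambda)b(\lambda)$ is bounded. If $\hat g$ is supported in $K'$, then
\be\label{bern}
\E\|u\|_*^2\le C|K'|\;\E\big\|(1+H/\kappa^2)u\big\|^2 .
\ee
To see this, collect $u(y)$, $\kappa^{-2}Hu(y)$ and all $\kappa^{-1}t(y-y')^{1/2}[u(y')-u(y)]$ into one vector attached to the site $y$. Shifting $y$ to the origin, we obtain an element $\Upsilon(y)$ of a fixed Hilbert space of square integrable vectors under the Palm measure.

The map $g\mapsto\Upsilon$ is bounded in $L^2$ and commutes with translations. It is therefore a Fourier multiplier, $\Upsilon(y)=\int\hat g(k)e^{ik\cdot y}a_k\,dk$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\Upsilon(y)\|^2\le|K'|\int\|\Upsilon\|^2$. Campbell's formula turns this into (\ref{bern}).

\subsection{Choice of the resolution}

A peak may carry only a small part of the weight. We separate it from its background by choosing a scale, as in concentration--compactness arguments \cite{lions}.

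Fix $\delta$, whose value is given below, and let $\RR$ be as in Proposition~\ref{pos}. Let the integer $L$ tend to infinity so slowly that
\be\label{L}
L^{2L+1}\eta_0=o(\kappa^{d+2}),\qquad L\,\E\tr\RR=o(\kappa^d).
\ee
The shells $L^{2i-2}\eta_0<|\lambda-\lambda_k|\le L^{2i}\eta_0$, for $1\le i\le L$, are disjoint. So for one of the values $\eta=L^{2i-1}\eta_0$ we have
\be\label{shell}
\int_KS_k\big(\eta/L<|\lambda-\lambda_k|\le L\eta\big)\,dk\le\frac{|K|}L,\qquad L^2\eta=o(\kappa^{d+2}).
\ee

Let $I_j=[j\eta/L,(j+1)\eta/L)$ and $K_j=\{k\in K:\lambda_k\in I_j\}$. At most $J=CL\kappa^2/\eta$ of these sets have positive measure, and we keep only those. Put $z_j=j\eta/L+i\eta$. Let $\Pi_j$ be the spectral projection of $H$ onto $I_j^+=I_{j-1}\cup I_j\cup I_{j+1}$.

Define the packets $g_j$ by $\hat g_j=1_{K_j}$. To suppress dense clusters, put
\[
w(x)=\Big(1+L^{-1}\sum_{y\in\PP}t(x-y)\Big)^{-1},\qquad h_j=wg_j .
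\]
The sum of $w$ over any unit cube is at most $CL$. Since $g_j$ is band limited, the squares of its suprema over the unit cubes add up to at most $C\|g_j\|_2^2=C|K_j|$. Hence
\be\label{h}
\|h_j\|^2\le CL|K_j|\ \text{ in every configuration},\qquad\E\|h_j-g_j\|^2\le CL^{-2}|K_j| .
\ee

We compare the three functions
\be
\Psi_j=\Pi_jh_j,\qquad u_j=-i\eta(H-z_j)^{-1}h_j,\qquad v_j=i\eta(H-\bar z_j)^{-1}h_j .
\ee
By (\ref{bern}), each of them has $\E\|\cdot\|_*^2\le C_1|K_j|^2$. The function
\[
(1+\lambda/\kappa^2)\Big(\frac{-i\eta}{\lambda-z_j}-1_{I_j^+}(\lambda)\Big)
\]
is bounded by $C$ on $[0,\infty)$. For $k\in K_j$ it is $O(1/L)$ outside the shell in (\ref{shell}). So (\ref{S}), (\ref{bern}), (\ref{shell}) and (\ref{h}) give
\[
\sum_j|K_j|^{-1}\,\E\|u_j-\Psi_j\|_*^2\le C|K|/L,
\]
and the same holds for $v_j$. With (\ref{Vbound}) we obtain
\be\label{replace}
\sum_j|K_j|^{-1}\big|\E V(v_j,u_j)-\E V(\Psi_j,\Psi_j)\big|\le C|K|/\sqrt L .
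\ee

\subsection{Lower bound on the vertex}

By (\ref{S}) and polarization,
\[
|\E\,\ell(\Pi_jg_j)|=\int_{K_j}\frac{|k_1|}\kappa\,\hat\theta(k/\kappa)\,S_k(I_j^+)\,dk\ge c\,\epsilon\,|K_j| .
\]
We have used (\ref{peak}) and $\hat\theta\ge\frac12$ on $B_1$. By (\ref{bern}) and (\ref{h}), replacing $g_j$ by $h_j$ changes this by $O(|K_j|/L)$. Thus $\E|\ell(\Psi_j)|^2\ge c_1|K_j|^2$.

The $\Psi_j$ fall into three orthogonal families, according to $j$ modulo $3$. Therefore (\ref{h}) gives
\[
\sum_j|K_j|^{-1}\RR(\Psi_j)\le CL\tr\RR .
\]
We now take $\delta=c_0c_1/(2C_1)$. Proposition~\ref{pos}, (\ref{L}) and (\ref{replace}) yield
\be\label{lower}
\sum_j|K_j|^{-1}\,|\E V(v_j,u_j)|\ge\tfrac12c_0c_1|K|-o(\kappa^d)\ge c\kappa^d .
\ee

\subsection{Upper bound on the vertex}

Let $F_j=\langle h_j,(H-z_j)^{-1}h_j\rangle$. A displacement of size $\xi$ multiplies each $t(x-y)$ and each $w(x)$ by a factor between $e^{-2C_0\xi}$ and $e^{2C_0\xi}$. In particular the form domain does not change. The bound (\ref{h}) also holds with derivatives of $g_j$ in place of $g_j$. The resolvent identity and dominated convergence then show that $F_j$ is regular. With $D=D_{\theta_\kappa}$,
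\be\label{DF}
DF_j=\frac{\kappa^{2-d}}{\eta^2}\,V(v_j,u_j)+\frac i\eta\big(\langle Dh_j,u_j\rangle+\langle v_j,Dh_j\rangle\big).
\ee
Since $|g_j|+|\nabla g_j|\le2|K_j|$, the function $|Dh_j(x)|$ is at most $|K_j|\langle\kappa x\rangle^{-d-1}$ times a tame field that does not depend on $\kappa$ or $L$. So the bracket in (\ref{DF}) has mean modulus at most $C\kappa^{-d}|K_j|^2$.

We turn to the left side. By (\ref{Bog}) and the Riesz theorem, there is a unique $\zeta(\chi)$ in the $L^2$ closure of the regular functions with
\[
\E D_\chi F=\E[\zeta(\chi)F],\qquad\|\zeta(\chi)\|_{L^2(\mathbb P)}\le C\|\chi\|_2 .
\]
By uniqueness it is linear and covariant, and it extends to all $\chi\in L^2$.

Write $g_j=\theta*g'$ with $\|g'\|_2\le2|K_j|^{1/2}$. Then $F_j=\int\overline{g'(y)}\,Y(y)\,dy$, where
\[
Y(y)=\sum_x\theta(x-y)\,w(x)\,\big[(H-z_j)^{-1}(wg_j)\big](x).
\]
Because $\sum_x\theta(x-y)w(x)\le CL$, the linear map $g_j\mapsto Y$ has norm at most $C\sqrt L/\eta$ from $L^2(\R^d)$ to $L^2(\R^d\times\mathbb P)$. As in the proof of (\ref{bern}), the variable $Y(y)$ seen from $y$ equals $\int_{K_j}e^{ik\cdot y}a_k\,dk$, now with $\|a_k\|_{L^2(\mathbb P)}\le C\sqrt L/\eta$. Stationarity gives
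\be
\E\,DF_j=\int_{K_j}\E[a_k\,\zeta(\chi_k)]\,dk,\qquad
\chi_k(x)=\int\overline{g'(y)}\,e^{ik\cdot y}\,\theta_\kappa(x+y)\,dy .
\ee
The exchange of integrals is immediate for integrable $g'$, and it extends to $g'\in L^2$ by continuity.

Young's inequality gives $\|\chi_k\|_2\le2\kappa^{-d}|K_j|^{1/2}$. Hence $|\E\,DF_j|\le C\sqrt L\,\eta^{-1}\kappa^{-d}|K_j|^{3/2}$. Inserting this into (\ref{DF}), we find
\be\label{upper}
|\E V(v_j,u_j)|\le C\sqrt L\,\eta\,\kappa^{-2}|K_j|^{3/2}.
\ee

\subsection{Both bounds together}

Equations (\ref{lower}) and (\ref{upper}) and the Cauchy--Schwarz inequality give
\be
c\kappa^d\le C\sqrt L\,\eta\,\kappa^{-2}\sum_j|K_j|^{1/2}\le C\sqrt L\,\eta\,\kappa^{-2}(J|K|)^{1/2}\le CL\,\eta^{1/2}\kappa^{d/2-1}.
\ee
That is, $\kappa^{d+2}\le CL^2\eta$. This contradicts (\ref{shell}), and Theorem~\ref{main} is proved.

\section{Equilibrium states}\label{sec:eq}

We call a stationary process an \emph{equilibrium state} if the following holds for every ball $B$. Given the sites outside $B$ and the number inside, the inner sites have a density proportional to $e^{-\mathsf U}$, where
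\[
\mathsf U=\sum_{i<j}\mathsf v(x_i-x_j)+\sum_i\mathsf V_B(x_i).
\]
The inverse temperature is included in $\mathsf v$. We consider two cases.
\begin{description}
\item[(a)] The potential $\mathsf v$ is even, of finite range and $C^2$ away from $0$, and $\mathsf V_B$ is the potential of the exterior sites.
\item[(b)] We have $d=2$ and $\mathsf v=-\beta\log|x|$ with $\beta>0$. Here $\mathsf V_B$ is the potential of the exterior sites and of a uniform background of density $-1$. It is defined up to a constant by summing over a smooth dyadic partition of unity. We also require $\E|N(B_R)-\pi R^2|\le CR^{2-c}$ for $R\ge1$, with some $c>0$.
\end{description}

\begin{theorem}\label{gibbs}
Assume (A1). Every equilibrium state that satisfies (A2) obeys the Rayleigh bound (\ref{RB}).
\end{theorem}

In case (a), the theorem covers every stationary tempered grand canonical Gibbs state of a superstable potential, at every temperature and activity. Ruelle's bound $\rho_n\le C^n$ on the correlation functions \cite{ruelle} gives the moments of $N(B_1)$. The conditional probability that $B_R$ is empty is the inverse partition function. It is at most $e^{-cR^d}$, as one sees by allowing at most one particle in each of $cR^d$ mutually distant unit cubes.

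In case (b), the theorem covers every bulk limit point of the two-dimensional one-component plasma, at every $\beta$. Lebl\'e \cite{leble} proved that these limits are stationary and have the stated conditional laws (Theorem~1 and Corollary~1.1 there). For $n_R=|N(B_R)-\pi R^2|$ and large $R$, Armstrong and Serfaty \cite{as} proved
\[
\log\E\exp\big[C^{-1}n_R^2\min(1,n_R/R^2)\big]\le CR^2 ;
\]
see also Eq.~(3.3) of Ref.~\cite{leble}. This estimate passes to the limit. It gives (A2) and $\E n_R\le CR^{4/3}$. The plasma is hyperuniform \cite{leblehu}.

\subsection{Reduction to ergodic states}

Call a site \emph{$r$-isolated} if no other site lies within distance $r$ of it. In case (b), let $\mathsf h(x)$ be the Hessian, at the site $x$, of the potential of all other sites and of the background. We claim that for every $r>0$
\be\label{hess}
\E\sum_{x\in B_1}1_{\{x\ r\text{-isolated}\}}\,|\mathsf h(x)|<\infty .
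\ee

The sum has boundedly many nonzero terms. For an isolated site, the first few dyadic contributions to $\mathsf h$ are bounded by $C(1+N(B_C))$. For large $i$, the $i$th contribution is the integral of a function against the sites minus Lebesgue measure. That function is supported in $B_{2^{i+1}}$, has size $O(4^{-i})$, and has gradient $O(8^{-i})$.

Replace the function by its average over discs of radius $2^{i/2}$. Uniformly in $x\in B_1$, the error is dominated by a variable of mean $O(2^{-i/2})$. By the discrepancy assumption in (b), the averaged term is dominated by a variable of mean $O(2^{-ci/2})$. Summing over $i$ proves (\ref{hess}). The same estimates show that the series of Hessians converges locally uniformly. The gradient bound shows that its sum does not depend on the centre of the partition, so $\mathsf h$ is covariant.

Translation invariant events agree almost surely with tail events. Almost every ergodic component therefore has the same conditional laws, and it inherits (A2) and (\ref{hess}). The measure $S_k$ is the density-weighted mean of the measures of the components. Moreover, (\ref{RB}) says that the average over $B_\kappa$ of the supremum in it vanishes when first $\kappa\to0$ and then $c\to0$. By Fatou's lemma and dominated convergence, we may assume ergodicity.

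\subsection{Local displacements are admissible}

Call $X$ \emph{local} if it has the following two properties. First, $X(x)$ is a smooth function, bounded together with its derivatives, of finitely many sums $\sum_{y\ne x}\phi_i(y-x)$ with $\phi_i\in C_c^\infty$. Second, for some $r>0$ it vanishes unless $x$ is $r$-isolated. Local fields form a linear space, which is weak-$*$ dense among bounded covariant fields.

Put $X_y(x)=\theta(x-y)X(x)$. Then $X^\chi=\psi X$, where $\psi=\theta*\chi$ satisfies $\|\psi\|_{H^1}\le C\|\chi\|_2$. Take a ball containing the support of $\psi$, and condition as above. Write $Y_i=\psi(x_i)X(x_i)$.

Only isolated sites move, so we may integrate by parts. We obtain $\E D_\chi F=\E[\zeta F]$ with $\zeta=\sum_i(Y_i\cdot\nabla_i\mathsf U-\operatorname{div}_iY_i)$. Two more integrations by parts give
\be
\E\zeta^2=\E\sum_{i,j}\Big[Y_i\cdot(\nabla_i\nabla_j\mathsf U)Y_j+\tr(\nabla_iY_j\,\nabla_jY_i)\Big].
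\ee
The second term contributes at most $C\|\psi\|_{H^1}^2$, by Campbell's formula. For the first term there are two cases.
\begin{description}
\item[Case (a):] It is at most $C\sum_i|Y_i|^2N(x_i+B_C)$, because only the values of $\nabla^2\mathsf v$ at distances of at least $r$ occur.
\item[Case (b):] The diagonal part is $\sum_iY_i\cdot\mathsf h(x_i)Y_i$, and its mean is at most $C\|\psi\|_2^2$ by (\ref{hess}). The rest is $-\sum_{i\ne j}Y_i\cdot\nabla^2\mathsf v(x_i-x_j)Y_j$. Spread each $Y_i$ uniformly over a disc of radius $r/3$. By the mean value property this leaves the terms with $i\ne j$ unchanged. Since $\nabla^2\mathsf v$ is a bounded Fourier multiplier, their sum is at most $C\sum_i|Y_i|^2$.
\end{description}
In both cases $\E\zeta^2\le C\|\chi\|_2^2$, which proves (\ref{Bog}).

\subsection{Some local displacement raises the sound velocity}

Suppose that no local $X$ makes $T(X)$ positive definite. The matrices $T(X)$ form a linear space. Separating it from the cone of positive definite matrices, we find a nonzero matrix $M\ge0$ with $\tr MT(X)=0$ for all local $X$. Put $\Phi'=M^{1/2}\Phi$, and sum $e_x$ and $f_x$ over components. By density of the local fields, almost surely
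\be\label{noforce}
f_x(\Phi',\Phi')=0\quad\text{for all }x\in\PP .
\ee
We show that the energy would then be the same for all rearrangements in a ball, and that this is impossible.

For a ball $B$, let $\mathcal E_B$ be the energy of the bonds with at least one end in $B$. Let $\mathcal F_B$ be its minimum over functions equal to $M^{1/2}x$ outside $B$. Let $u_B$ be the minimizer and $\Phi_B(x,y)=u_B(y)-u_B(x)$. Then $\mathcal F_B$ is $C^1$ in the positions of distinct inner sites, and $\nabla_x\mathcal F_B=f_x(u_B,u_B)$.

By (\ref{Phi}), $u_B$ also minimizes the $\mathcal E_B$-distance of its increments from $\Phi'$. Use the trial functions $M^{1/2}(x+\varphi1_B)$, with $\varphi$ bounded and covariant. They show that $\E\,\mathcal E_B(\Phi_B-\Phi')=o(\operatorname{vol}B)$ for large balls. Fix $R>1$. Averaging over the centre of $B$, we find balls $B^n\supset B_R$ with
\be\label{conv}
\E\sum_{x\in B_R}e_x(\Phi_{B^n}-\Phi')\to0 .
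\ee
Together with (\ref{noforce}), this gives $\E\sum_{x\in B_R}|\nabla_x\mathcal F_{B^n}|\to0$.

Let $\PP'$ be obtained from $\PP$ by resampling the sites in $B_R$ from their conditional law. The conditional density is positive and continuous on the open set of distinct positions, and this set is connected because $d\ge2$. Along a subsequence the gradients thus tend to zero in $L^1_{\rm loc}$ of that set, for almost every conditioning. Poincar\'e's inequality gives
\be\label{same}
\mathcal F_{B^n}(\PP')-\mathcal F_{B^n}(\PP)\to0\quad\text{in probability.}
\ee

Given $\PP$, there is a positive probability that all resampled sites lie in $B_1$. Let $x_0$ be the site of $\PP$ nearest to the origin, and suppose that $x_0\in B_R$. As a trial function on $\PP'$, give every resampled site the value $u_{B^n}(x_0)$ and keep $u_{B^n}$ elsewhere. By (A1), the difference in (\ref{same}) is then at most
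\[
-\frac12\sum_{x\in B_R}e_x(\Phi_{B^n})+e^{C_0(1+|x_0|)}N(B_R)\sum_{|y|\ge R}t(y-x_0)\,|\Phi_{B^n}(x_0,y)|^2 .
\]
By (\ref{conv}), this converges in probability to the same expression with $\Phi'$ in place of $\Phi_{B^n}$. Divide that expression by $\operatorname{vol}B_R$ and let $R\to\infty$. Since $e_{x_0}(\Phi')<\infty$, the almost sure limit is $-\tr MA<0$.

For large $R$ this contradicts (\ref{same}). Hence some local $X$ has $T(X)$ positive definite, and Theorem~\ref{gibbs} follows from Theorem~\ref{main}.

\section{Stealthy lattices}

Fix $0<q_0<\pi$. We use three ingredients.
\begin{itemize}
\item Independent vectors $\sigma_n\in\R^d$, $n\in\Z^d$, with unit covariance. Their common density $\pi_0$ is the square of a smooth radial function of compact support.
\item A nonzero, rapidly decreasing real function $\mathsf b$ on $\Z^d$. It has the symmetry of the cube, and $\hat{\mathsf b}(q)=0$ for $|q|\le q_0$.
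\item A radial Schwartz function $\phi$ with $\hat\phi=1$ on $B_{q_0}$ and $\hat\phi$ supported in $B_\pi$.
\end{itemize}
We define displacements $\xi_n$ by
\be\label{fix}
\xi_n=s\,(\mathsf b*\sigma)_n-\sum_m\xi_m\int_0^1\big[\phi(n-m-r\xi_m)-\phi(n-m)\big]\,dr .
\ee
The last term is a smooth map of $\ell^\infty$ that vanishes to second order at $0$. For small $s$ there is therefore a unique small solution, smooth in $s$ and $\sigma$, with $\sup|\xi_n|\le Cs$. The Jacobian of the last term is bounded by $Cs\langle n-m\rangle^{-2d-2}$. A Neumann series then gives
\be\label{jac}
|\partial\xi_n/\partial\sigma_m|\le Cs\,\langle n-m\rangle^{-2d-2}.
\ee
Let $\PP_s$ be the set $\{n+\xi_n\}$, shifted by an independent uniform vector of the unit cube. It is stationary and ergodic, and it satisfies (A2).

\begin{theorem}\label{stealth}
For small $s$, the process $\PP_s$ is stealthy: $\sum_{x\in\PP_s}\psi(x)=\int\psi$ for every Schwartz function with $\hat\psi$ supported in $B_{q_0}$. Let $t(x)=e^{-|x|/a}$. For every $a$ outside a discrete subset of $(0,\infty)$ and all $0<s<s_0(a)$, the process $\PP_s$ obeys the Rayleigh bound (\ref{RB}).
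\end{theorem}

\subsection{Absence of long density waves}

The uniform shift can be absorbed into $\psi$. Poisson summation gives
\[
\sum_n\psi(n)=\int\psi,\qquad\sum_n\nabla\psi(n)\,\phi(n-y)=\nabla\psi(y),\qquad\sum_n\nabla\psi(n)\,\mathsf b(n-m)=0 .
\]
Multiply (\ref{fix}) by $\nabla\psi(n)$ and sum over $n$. The terms $\sum_n\xi_n\cdot\nabla\psi(n)$ cancel, and what remains is
\[
0=\sum_m\xi_m\cdot\int_0^1\nabla\psi(m+r\xi_m)\,dr=\sum_m\big[\psi(m+\xi_m)-\psi(m)\big].
\]
This is the first assertion.

\subsection{An admissible displacement}

For $y$ in the shifted unit cell of $m$, let $X_y$ move the $n$th site by $(\sigma_m\cdot\nabla_{\sigma_m})\xi_n$. By (\ref{jac}) it has the required decay, and $X=s\,\partial_s\xi$.

Let $\chi_m$ be the integral of $\chi$ over that cell. Then $D_\chi=\sum_m\chi_m\,\sigma_m\cdot\nabla_{\sigma_m}$. Integration by parts gives $\E D_\chi F=\E[\zeta F]$ with
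\[
\zeta=-\sum_m\chi_m\Big(d+\sigma_m\cdot\frac{\nabla\pi_0}{\pi_0}(\sigma_m)\Big).
\]
The brackets are independent, centred and square integrable. Hence (\ref{Bog}) holds.

\subsection{The sound velocity}

By cubic symmetry, $A=A(s)$ is a multiple of the identity. Its trace is
\[
\tr A(s)=\min_\Theta\tfrac12\,\E\sum_{n\ne0}t(n+\xi_n-\xi_0)\,|n+\Theta_n|^2 ,
\]
where $\Theta$ runs over the closure of the gradients of bounded stationary vector fields on $\Z^d$. The ratios $t(n+\xi_n-\xi_0)/t(n)$ are smooth in $s$ in the supremum norm. So $A(s)$ is smooth, and differentiating at the minimizer gives $T=sA'(s)$.

At $s=0$ the minimizer is $\Theta=0$. The terms linear in $\xi$ or $\Theta$ have zero mean, by stationarity. Thus $\tr A(s)=\tr A(0)+\gamma s^2+O(s^3)$. With $\nu_n=(\mathsf b*\sigma)_n-(\mathsf b*\sigma)_0$,
\[
\gamma=\min_\Theta\tfrac12\,\E\sum_{n\ne0}\Big[\tfrac12|n|^2\,\nu_n\cdot\nabla^2t(n)\nu_n+2\,(\nabla t(n)\cdot\nu_n)(n\cdot\Theta_n)+t(n)|\Theta_n|^2\Big].
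\]
We minimize in Fourier space. Writing $c_n(q)=1-\cos q\cdot n$, we obtain
\be\label{gamma}
\gamma=\int_{[-\pi,\pi]^d}|\hat{\mathsf b}(q)|^2\left[\frac12\sum_{n\ne0}c_n|n|^2\Delta t(n)-\frac{\tr\big(\sum_{n\ne0}c_n\nabla t(n)\otimes n\big)^2}{\sum_{n\ne0}c_nt(n)}\right]dq .
\ee

The denominator is positive on the support of $\hat{\mathsf b}$, so $\gamma$ is real analytic in $a>0$. As $a\to0$, all but the nearest neighbours contribute exponentially less. For $|n|=1$ we have $\Delta t=e^{-1/a}[a^{-2}-(d-1)a^{-1}]$ and $\nabla t=-e^{-1/a}n/a$. Therefore, for some constant $\gamma_2$,
\[
e^{1/a}\gamma=\frac{\gamma_2}{a^2}-\frac{d-1}a\int|\hat{\mathsf b}(q)|^2\sum_{i=1}^d(1-\cos q_i)\,dq+o(1).
\]
The coefficient of $1/a$ is nonzero. Hence $\gamma$ does not vanish identically, and its zeros are discrete.

If $\gamma\ne0$, then $T$ is the identity times $2\gamma s^2/d+O(s^3)$. For small $s>0$, either $X$ or $-X$ satisfies the hypothesis of Theorem~\ref{main}. This proves Theorem~\ref{stealth}.

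\section{Conclusion}

Under (A1) and (A2), sound in the model (\ref{motion}) is damped at least at the Rayleigh rate, in the sense of (\ref{RB}) and (\ref{decay}). This holds for all the equilibrium states of Theorem~\ref{gibbs} and for the stealthy lattices of Theorem~\ref{stealth}. The proof uses neither a small disorder parameter nor a rate of decorrelation. In Theorem~\ref{stealth} the smallness of $s$ serves only to construct the process and to check that $T\ne0$.

The proof also shows what the Born estimate misses. The vertex is the variation $T$ of the sound velocity, and the sound velocity is a nonlinear function of the positions. Hyperuniformity and stealthiness constrain only the density. In our examples there remain displacements that respect these constraints and change the sound velocity, and they are enough to produce the rate $k^{d+1}$.

Disorder alone is not enough, so some hypothesis like that of Theorem~\ref{main} is needed. If $t$ is constant near every lattice vector, a slightly displaced lattice has the same matrix $H$ as the perfect one, and its lines keep a sharp component.

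Our results have the following limits.
\begin{itemize}
\item They concern most small wave vectors, not each one, and the constant in (\ref{RB}) is not made explicit.
\item They give no upper bound on the width. The series of Refs.~\cite{gs,gmpuv} indicate that the exponent $d+1$ is attained for independent sites, while near a critical point one expects stronger damping.
\item The stealthy examples are displaced lattices with Bragg peaks. We make no claim about all stealthy processes, or about two-phase continua.
\item Vector displacements and the long-time tail of the hopping problem are not treated.
\end{itemize}

\end{document}
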